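# A Square-Root Law for the Uniform Stabilization of Linear Finite Element Models of Magnetizable Piezoelectric Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetizable piezoelectric beam with two boundary feedback controllers is exponentially stable, but its linear Finite Element model on a uniform mesh of $n$ cells is not stable uniformly in $n$. Fourier filtering, order reduction and the usual numerical viscosity repair this by corrections of rank proportional to $n$. We determine the order of the smallest possible correction. If $r$ degrees of freedom of the lossless model are removed, added or altered, and the total feedback has rank $m$, then a mesh-independent exponential decay estimate forces $m(m+r)\gtrsim n$. Filtering or order reduction alone therefore cannot use fewer than order $n$ degrees of freedom, and no correction has size below order $\sqrt n$. We attain this order with identical numerical dashpots, placed in short runs at the multiples of two consecutive Fibonacci numbers. The construction uses no eigenvalues or eigenvectors of the discrete model. For positive boundary gains it achieves any prescribed decay rate below an explicit threshold, which is the optimal rate of the PDE when the ratio of the wave speeds is irrational. For smooth solutions and explicitly prepared initial data, the energy error is $O(n^{-2})$ uniformly in time. In contrast, equally spaced single-cell dashpots of any strengths must number order $n$.

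## 1. Introduction

In a piezoelectric beam, strain and electric charge drive each other. When magnetic effects are retained, the charge obeys a wave equation of its own, and the beam carries two families of waves with different speeds [17]. A finite-dimensional model used in control design should reproduce the decay of both families. This paper asks how much the standard Finite Element model must be changed to do so.

Let the beam have length $L$ and be clamped at $x=0$. Following Aydın, Özer and Walterman [1], set

$$
\mathbf C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
\mathbf C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
\mathbf C_3=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.
$$

The material constants and the gains $k_1,k_2$ are positive, and $\alpha>\gamma^2\beta$. The vector $\mathbf v=(v,p)^T$ of displacement and charge satisfies

$$
\mathbf C_1\ddot{\mathbf v}=\mathbf C_2\mathbf v_{xx},\qquad \mathbf v(0,t)=0,\qquad (\mathbf C_2\mathbf v_x+\mathbf C_3\dot{\mathbf v})(L,t)=0 .
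$$

Choose an orthogonal matrix $O$ with $O^T\mathbf C_1^{-1/2}\mathbf C_2\mathbf C_1^{-1/2}O=\Lambda^2$, where $\Lambda=\operatorname{diag}(c_1,c_2)$ and $0<c_1<c_2$ are the wave speeds. Put $\mathbf y=O^T\mathbf C_1^{1/2}\mathbf v$ and $K=O^T\mathbf C_1^{-1}\mathbf C_3O>0$. The system and its energy become

$$
\begin{gathered}
\ddot{\mathbf y}=\Lambda^2\mathbf y_{xx},\qquad \mathbf y(0,t)=0,\qquad (\Lambda^2\mathbf y_x+K\dot{\mathbf y})(L,t)=0,\\
E(t)=\tfrac12\big(\|\Lambda\mathbf y_x\|^2+\|\dot{\mathbf y}\|^2\big).
\end{gathered}
\tag{1}
$$

Norms and inner products of functions are those of $L^2(0,L)$. A *decay rate* $\sigma$ always refers to the energy norm, so that the energy decays like $e^{-2\sigma t}$.

### 1.1. Related Literature on the PDE Model

With a single controller, the stability of (1) depends on the arithmetic of $c_1/c_2$ [17]. With both controllers it is exponentially stable [23], and an explicit Lyapunov bound is given in [18]. Our benchmark is the rate obtained from the characteristics.

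Let $T=L\Lambda^{-1}$. For a positive diagonal matrix $\mathbf Z$, define the reflection matrix

$$
R(\mathbf Z)=I-2\mathbf Z^{1/2}(K+\mathbf Z)^{-1}\mathbf Z^{1/2},\qquad R=R(\Lambda).
$$

The matrix $R$ is symmetric and $\|R\|<1$. It is nonzero, since $K=\Lambda$ would force $\mathbf C_2$ to be diagonal. Hence $\sigma\mapsto\|e^{\sigma T}Re^{\sigma T}\|$ increases strictly to infinity, and there is a unique $\sigma_*>0$ with

$$
\|e^{\sigma_*T}Re^{\sigma_*T}\|=1. \tag{2}
$$

The next statement is a case of the classical theory of hyperbolic systems and difference equations [7, 10]. We include its short proof.

**Proposition 1.1.** *The solutions of (1) satisfy $E(t)\le Ce^{-2\sigma_*t}E(0)$. If $c_1/c_2$ is irrational, $\sigma_*$ cannot be replaced by a larger number.*

*Proof.* The variables $\mathbf u^\pm=\Lambda^{-1/2}(\Lambda^2\mathbf y_x\pm\Lambda\dot{\mathbf y})$ satisfy

$$
\dot{\mathbf u}^\pm=\pm\Lambda\mathbf u_x^\pm,\qquad \mathbf u^+(0)=\mathbf u^-(0),\qquad \mathbf u^+(L)=R\mathbf u^-(L).
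$$

The functional $V=\sum_\pm\|\Lambda^{-1/2}e^{\pm\sigma_*x\Lambda^{-1}}\mathbf u^\pm\|^2$ is equivalent to $E$, and (2) gives $\dot V\le-2\sigma_*V$.

The eigenvalues of (1) are the zeros of $\det(I-e^{-2\lambda T}R)$. The symmetric matrix in (2) has an eigenvalue $\varsigma\in\{1,-1\}$, so the nonzero entire function $\det(I-\varsigma e^{-2\lambda T}R)$ vanishes at $-\sigma_*$. If $c_1/c_2$ is irrational, Kronecker's theorem gives real numbers $\omega_k$ with $e^{-2i\omega_kT}\to\varsigma I$. By Hurwitz's theorem, (1) has eigenvalues $-\sigma_*+i\omega_k+o(1)$. ∎

### 1.2. Related Literature on Model Reductions

Standard semi-discretizations lose uniform stability because their highest frequencies cluster [4, 11]. The clustering also makes control costs and observability constants grow very rapidly. See Micu [16] and the recent classification of repeated-cell schemes by Aydın [2].

There are three main remedies.

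- *Fourier filtering* discards a fixed proportion of the modes [11, 19, 20].
- *Lossless redesign* changes the mass matrix or the mesh. Examples are mixed elements [6], order-reduction Finite Differences (ORFD) [15] and graded meshes [8].
- *Numerical viscosity* adds a small damping term of full rank [9, 22, 24]. The viscosity of Tebou and Zuazua [24], which amounts to a dashpot in every cell, is the closest predecessor of our construction.

For (1), the paper [1] studies a Finite Element model from which $4j^*$ closed-loop eigenpairs are removed. It investigates numerically the least filtering that gives the best decay, and it asks for ways to suppress the spurious modes without a spectral decomposition. It also proves uniform stability of ORFD. For smooth solutions, it bounds the ORFD energy error by its initial value plus $Ch^{3/2}\sqrt t$, where $h$ is the mesh size.

Each of these remedies acts on a number of degrees of freedom proportional to the dimension of the model. We know of no earlier lower bound that covers all of them, and of no earlier convergent, uniformly stable correction of smaller order.

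### 1.3. Our Contributions and Content

We work with linear elements on a uniform mesh of $n$ cells. A correction is measured by the number $r$ of degrees of freedom changed in the lossless model and by the rank $m$ of all feedback terms.

First, a mesh-independent exponential decay estimate requires

$$
m(m+r)\gtrsim n
$$

(Theorem 2.5). The feedback may be nonlocal and need not be dissipative. For projections combined with passive damping, the inequality already follows from a bound on the real parts of the eigenvalues, which is the criterion used in the experiments of [1]. In particular, the filter of [1] needs $j^*\gtrsim n$, whichever eigenpairs and gains are chosen.

Second, the smallest order allowed by this inequality is attained by a local scheme. For every $\sigma\in(0,\sigma_*)$, dashpots in $O(\sqrt n)$ explicit cells give the decay rate $\sigma$ uniformly on all sufficiently fine meshes (Theorem 3.5). Their placement matters, since equally spaced single-cell dashpots must number order $n$ (Proposition 2.7). For smooth solutions and prepared initial data, the energy error is $O(h^2)$ on the whole half-line $t\ge0$ (Theorem 3.6).

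Several ingredients have earlier sources. The rank argument in Lemma 2.3 is related to displacement-rank estimates [5], and Lemma 2.4 uses Kreĭn's perturbation determinant [14]. Sampling on interlaced or coprime lattices goes back to [13, 25]. Diophantine placement of point controls is classical [12]; the quadratic-form argument in Lemma 3.1 is the standard one for the golden ratio and appears, for example, in [3]. Wan and Zhang [26] combine a resolvent criterion with a recurrence to study observation sets on a fixed lattice. Here the observation set has density tending to zero, and the estimates must be uniform at the critical spacing $\sqrt n$.

Section 2 proves the lower bounds. Section 3 constructs and analyzes the sparse scheme. Section 4 compares the corrections, and Section 5 lists open questions.

## 2. Lower Bounds for Corrections of the Finite Element Model

Let $h=L/n$ and $x_j=jh$, so that $n=N+1$ in the notation of [1]. Let $V_h$ be the space of complex continuous piecewise linear functions that vanish at $0$. For nodal values write

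$$
\Delta w_j=w_j-w_{j-1},\qquad \hat w_j=\tfrac12(w_j+w_{j-1}),\qquad \delta^2w_j=w_{j+1}-2w_j+w_{j-1},
$$

and put $\mathcal L_\theta w_j=w_{j+1}-2\cos\theta\,w_j+w_{j-1}$. Exact integration gives

$$
(w,\phi)=h\sum_{j=1}^n\Big(\hat w_j\overline{\hat\phi_j}+\tfrac1{12}\Delta w_j\overline{\Delta\phi_j}\Big),\qquad w,\phi\in V_h. \tag{3}
$$

Given numbers $d_j\ge0$, consider the Galerkin equations

$$
\begin{gathered}
(\ddot{\mathbf y}_h,\boldsymbol\phi)+(\Lambda^2\mathbf y_{h,x},\boldsymbol\phi_x)+b(\dot{\mathbf y}_h,\boldsymbol\phi)=0,\qquad\boldsymbol\phi\in V_h^2,\\
b(\mathbf w,\boldsymbol\phi)=K\mathbf w_n\cdot\overline{\boldsymbol\phi_n}+\sum_{j=1}^nd_j\,\Delta\mathbf w_j\cdot\overline{\Delta\boldsymbol\phi_j}.
\end{gathered}
\tag{4}
$$

The choice $d_j\equiv0$ is the standard Finite Element model. If $d_j>0$, we say that cell $j$ carries a *dashpot*. In the physical variables it dissipates $d_j(\rho|\Delta\dot v_j|^2+\mu|\Delta\dot p_j|^2)$, so it can be assembled without separating the two wave families.

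The state space is $\mathcal H_h=V_h^2\times V_h^2$, with

$$
\|(\mathbf y,\mathbf w)\|^2=\|\Lambda\mathbf y_x\|^2+\|\mathbf w\|^2,\qquad E_h=\tfrac12\|(\mathbf y_h,\dot{\mathbf y}_h)\|^2 .
$$

The generator of (4) is $\mathcal A_h=iH_h-D_h$. Here $H_h$ is self-adjoint and describes the lossless model $b=0$. The operator $D_h\ge0$ has rank at most $2+2\#\{j:d_j>0\}$.

**Definition 2.1.** Let $r\ge0$ and $m\ge1$ be integers. An *$(r,m)$-correction* is an operator $\mathcal A=iH+P$ on a finite-dimensional Hilbert space $\mathcal K$ with two properties.

1. The operator $H$ is self-adjoint and $\operatorname{rank}P\le m$.
2. The spaces $\mathcal K$ and $\mathcal H_h$ share a subspace $\mathcal V$ of codimension at most $r$ in each. On $\mathcal V$ their inner products agree, and so do the quadratic forms of $H$ and $H_h$.

The correction is a *passive reduction* if, in addition, $\mathcal K=\mathcal V$ and $P=-D$ with $D=D^*\ge0$.

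The definition includes the following constructions.

- Adding dashpots gives a passive reduction with $r=0$.
- The filter of [1] restricts the closed-loop generator to an invariant subspace of codimension $4j^*$. A restriction to an invariant subspace equals the orthogonal compression to it. This is therefore a passive reduction with $r=4j^*$ and $m=2$.
- Suppose the mass and stiffness matrices receive symmetric changes of total rank $r$ and remain positive definite, as in ORFD. Take for $\mathcal V$ the states whose velocity and displacement lie in the kernels of the respective changes.
- Any linear state feedback through the two boundary actuators gives a $(0,2)$-correction.

### 2.1. Spectrum of the Control-Free System

**Lemma 2.2.** *Let $c\in\{c_1,c_2\}$ and $1\le k\le n$, and put*

$$
\Omega(c)=\frac{\sqrt{12}\,c}{h},\qquad B_k(c)=\frac{13\,c\,k^2}{Ln}.
$$

*Then $H_h$ has at least $k$ eigenvalues in $[\Omega(c)-B_k(c),\Omega(c)]$. All its eigenvalues are smaller than $\Omega(c_2)$.*

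*Proof.* The two components decouple when $b=0$. The vector $\sin(j\theta)$ solves the interior equations at the frequencies $\pm\omega_c(\theta)$, where

$$
\omega_c(\theta)=\frac ch\sqrt{\frac{6(1-\cos\theta)}{2+\cos\theta}} . \tag{5}
$$

The equation at $x_n$ is half of an interior equation with $y_{n+1}=y_{n-1}$, so it holds when $\cos n\theta=0$. This gives all $4n$ eigenvalues, with $\theta=\pi-(2l-1)\pi/(2n)$ and $1\le l\le n$. Setting $u=\sin^2((\pi-\theta)/2)$, we have

$$
1>\frac{\omega_c(\theta)}{\Omega(c)}=\sqrt{\frac{1-u}{1+2u}}\ge1-\frac32u\ge1-\frac{3\pi^2l^2}{8n^2}.
$$

The claim follows from $3\sqrt{12}\,\pi^2/8<13$. ∎

### 2.2. Lack of Uniform Stability for Small Corrections

The next two lemmas limit the size of a frequency cluster that a feedback of rank $m$ can damp. Eigenvalues are counted with multiplicity.

**Lemma 2.3.** *Let $H$ be self-adjoint, let $\operatorname{rank}(\mathcal A-iH)\le m$, and suppose that $\|e^{t\mathcal A}\|\le Me^{-\sigma t}$ for $t\ge0$, with $M\ge1$ and $\sigma>0$. Then every closed interval of length $\sigma$ contains at most*

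$$
m_*:=m\,(1+\lfloor\log_2M\rfloor)
$$

*eigenvalues of $H$.*

*Proof.* Let $\omega$ be the midpoint of the interval and let $k=1+\lfloor\log_2M\rfloor$. The Laplace formula gives $\|(i\omega-\mathcal A)^{-k}\|\le M\sigma^{-k}$. By telescoping, $(i\omega-\mathcal A)^k-(i\omega-iH)^k$ has rank at most $km$.

If the spectral subspace of the interval had dimension greater than $km$, it would contain a unit vector $X$ on which these two powers agree. Then

$$
1\le M\sigma^{-k}\|(\omega-H)^kX\|\le M2^{-k}<1,
$$

a contradiction. ∎

**Lemma 2.4.** *Let $\mathcal A=iH-D$, where $H$ is self-adjoint with all eigenvalues below $\Omega$, and $D\ge0$ has rank at most $m$. Suppose that all eigenvalues of $\mathcal A$ have real part at most $-\sigma<0$. Then, for every $B>0$, the interval $[\Omega-B,\Omega]$ contains at most $m+\pi mB/(2\sigma)$ eigenvalues of $H$.*

*Proof.* Write the eigenvalues of $\mathcal A$ as $-\sigma_j+i\omega_j$, and put

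$$
\vartheta_j(t)=\arg(t-\omega_j+i\sigma_j)\in(0,\pi).
$$

For real $t$ outside the spectrum of $H$, let $\mathcal N(t)$ be the number of eigenvalues of $H$ above $t$.

For $0\le s\le1$, the matrix $t-H+isD$ is invertible and has its eigenvalues in the closed upper half-plane. The sum of their arguments is therefore continuous in $s$. It equals $\pi\mathcal N(t)$ at $s=0$ and $\sum_j\vartheta_j(t)$ at $s=1$. Moreover,

$$
\det(t-H+isD)=\det(t-H)\prod_l(1+isa_l),
$$

where the $a_l$ are the nonzero eigenvalues of $D^{1/2}(t-H)^{-1}D^{1/2}$. These are real, and there are at most $m$ of them. Hence

$$
\Big|\sum_j\vartheta_j(t)-\pi\mathcal N(t)\Big|\le\frac{m\pi}2 . \tag{6}
$$

The function $1/\vartheta-\cot\vartheta$ increases on $(0,\pi)$, so

$$
\frac1{\vartheta_j(\Omega)}-\frac1{\vartheta_j(\Omega-B)}\le\cot\vartheta_j(\Omega)-\cot\vartheta_j(\Omega-B)=\frac B{\sigma_j}.
$$

Thus $\vartheta_j(\Omega-B)\le(1+\pi B/\sigma)\vartheta_j(\Omega)$. Apply (6) at $\Omega$, where $\mathcal N=0$, and at $\Omega-B$. This gives

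$$
\pi\mathcal N(\Omega-B)\le\frac{m\pi}2\Big(2+\frac{\pi B}\sigma\Big).
$$

If $\Omega-B$ is an eigenvalue of $H$, use slightly larger values of $B$ and pass to the limit. ∎

**Theorem 2.5 (Lower Bound).** *Let $\mathcal A$ be an $(r,m)$-correction, and let $\sigma>0$.*

*(i) If $\|e^{t\mathcal A}\|\le Me^{-\sigma t}$ for all $t\ge0$, where $M\ge1$, then $m_*=m(1+\lfloor\log_2M\rfloor)$ satisfies*

$$
m_*(m_*+2r)\ge n\min\Big\{\frac12,\frac{\sigma L}{52\,c_1}\Big\}.
$$

*(ii) If $\mathcal A$ is a passive reduction and all its eigenvalues have real part at most $-\sigma$, then*

$$
m(m+r)\ge n\min\Big\{\frac12,\frac{\sigma L}{82\,c_2}\Big\}.
$$

*Proof.* The operators $H$ and $H_h$ have the same compression to $\mathcal V$. By Cauchy interlacing, their numbers of eigenvalues in any half-line differ by at most $r$.

(i) By Lemma 2.2, $H$ has at least $k-2r$ eigenvalues in an interval of length $B_k(c_1)$. Cover it by intervals of length $\sigma$ and apply Lemma 2.3:

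$$
k-2r\le m_*\Big(1+\frac{13c_1k^2}{\sigma Ln}\Big),\qquad 1\le k\le n .
$$

If $2(m_*+2r)>n$, the claim is immediate. Otherwise take $k=2(m_*+2r)$.

(ii) All eigenvalues of $H$ lie below $\Omega(c_2)$, and at least $k-r$ of them are within $B_k(c_2)$ of it. Lemma 2.4 gives

$$
k-r\le m+\frac{13\pi mc_2k^2}{2\sigma Ln},\qquad 1\le k\le n .
$$

If $2(m+r)>n$, the claim is immediate. Otherwise take $k=2(m+r)$ and use $26\pi<82$. ∎

The examples after Definition 2.1 give the following consequences.

**Corollary 2.6.** *Fix $\sigma>0$. There is $a>0$, depending only on $\sigma,L,c_1,c_2$, such that the following hold for all large $n$, even with gains that depend on $n$.*

1. *A closed-loop Fourier filter that leaves only eigenvalues with $\operatorname{Re}\lambda\le-\sigma$ removes at least $an$ eigenpairs.*
2. *If all eigenvalues of (4) satisfy $\operatorname{Re}\lambda\le-\sigma$, then at least $a\sqrt n$ cells carry a dashpot.*
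3. *If a linear state feedback through the two boundary actuators gives $\|e^{t\mathcal A}\|\le Me^{-\sigma t}$ on $\mathcal H_h$, then $M\ge e^{a\sqrt n}$.*

### 2.3. Lack of Uniform Stability for Equally Spaced Dashpots

The most natural attempt to attain the order $\sqrt n$ fails, because a standing wave can have zero strain rate at every dashpot.

**Proposition 2.7.** *Let $n\ge8$ and $2\le\ell\le n$. Suppose that $d_j=0$ unless $j\equiv j_0\pmod\ell$. If $\|e^{t\mathcal A_h}\|\le Me^{-\sigma t}$ for all $t\ge0$, with $\sigma>0$, then $\ell\le CM/\sigma$. The constant $C$ depends only on $L,\Lambda,K$.*

*Proof.* Fix a real $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. For $j\in\mathbb Z$ put

$$
\theta=\pi-\frac\pi\ell,\qquad \chi_j=\chi(j/n),\qquad G_j=\chi_j\sin(\theta(j-j_0)),\qquad w_j=\sum_{k\le j}G_k .
$$

Then $w_0=0$, $w_{n-1}=w_n$, and $d_j\Delta w_j=0$ for every cell. Also

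$$
\mathcal L_\theta G_k=(\chi_{k+1}-\chi_{k-1})\sin\theta\cos(\theta(k-j_0))+\delta^2\chi_k\cos\theta\sin(\theta(k-j_0)).
$$

Since $\theta\in[\pi/2,\pi)$, the partial sums of $e^{i\theta k}$ are bounded by $\sqrt2$. Summation by parts gives

$$
|\mathcal L_\theta w_j|=\Big|\sum_{k\le j}\mathcal L_\theta G_k\Big|\le C\Big(\frac{\sin\theta}n+\frac1{n^2}\Big)\le\frac C{n\ell}.
$$

Three summations by parts in the definition of $w_n$ give $|w_n|\le Cn^{-2}$.

Let $\mathbf w=(w,0)^T$, $\omega=\omega_{c_1}(\theta)$ and $X=(\mathbf w/(i\omega),\mathbf w)$. Then $(i\omega-\mathcal A_h)X=(0,\mathbf g)$, and the dashpots do not contribute to $\mathbf g$. By (5), testing the first component of $\mathbf g$ against the hat function at an interior node gives

$$
\frac i{\omega h}\Big(c_1^2+\frac{\omega^2h^2}6\Big)\mathcal L_\theta w_j=O(h/\ell).
$$

The second component gives zero there, and both components give $O(|w_n|)$ at the last node. Hence $\|\mathbf g\|\le C/\ell$. On the other hand, (3) gives

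$$
\|X\|^2\ge\frac h{12}\sum_{n/4\le j\le3n/4}\sin^2\frac{\pi(j-j_0)}\ell\ge\frac1C .
$$

The result follows from $\|(i\omega-\mathcal A_h)^{-1}\|\le M/\sigma$. ∎

## 3. Proposed Model Reduction by Sparse Numerical Viscosity

Let $\nu\ge1$ and $q\in\mathbb N$ be parameters independent of $h$. Let $\ell$ be the largest Fibonacci number with $\ell^2h\le\nu^{-3}$, and let $\ell'$ be the next one. Define

$$
\begin{gathered}
S=\{1\le j\le n:\ (j\bmod\ell)<q\ \text{ or }\ (j\bmod\ell')<q\},\\
d_j=\frac{\nu\ell h}q\quad(j\in S),\qquad d_j=0\quad(j\notin S).
\end{gathered}
\tag{7}
$$

We always take $h$ so small that $\ell\ge\max\{q,3\}$ and $\ell\le n$. Since $\ell'\le2\ell$,

$$
\#S\le\frac{4qn}\ell\le8q\sqrt{\nu^3Ln}. \tag{8}
$$

Extend $d_j$ by zero to all integers. For every interval of integers $I$ with cardinality $|I|\ge\ell$, the definition gives

$$
d_j^2\le\frac h\nu,\qquad \sum_{j\in I}d_j\le4\nu h|I|,\qquad \sum_{j\in\mathbb Z}|d_{j+1}-d_j|\le\frac{8\nu L}q . \tag{9}
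$$

The last bound holds because $S$ consists of at most $4n/\ell$ runs.

The two periods prevent a standing wave from avoiding all dashpots. The runs of length $q$ suppress reflections from the dashpots, which is what allows rates close to $\sigma_*$.

### 3.1. A Sampling Inequality on Two Fibonacci Lattices

**Lemma 3.1.** *If $\pi/(2\ell)<\theta\le\pi/2$, then*

$$
\max\{|\sin\theta\ell|,|\sin\theta\ell'|\}\ge\frac1{3\theta\ell}.
$$

*Proof.* The form $Q(a,a')=a^2+aa'-a'^2$ has no nontrivial integer zero, and $|Q(\ell,\ell')|=1$. Put $x=\theta/\pi$. Let $a=x\ell+e$ and $a'=x\ell'+e'$ be integers nearest to $x\ell$ and $x\ell'$, and let $\epsilon=\max\{|e|,|e'|\}$. Then $a\ge1$ and $\epsilon\le\frac12<x\ell$. Therefore

$$
1\le|Q(a,a')|=\big|x^2Q(\ell,\ell')+x(2\ell+\ell')e+x(\ell-2\ell')e'+Q(e,e')\big|\le\tfrac14+10x\ell\epsilon .
$$

The maximum in the statement equals $\sin\pi\epsilon$, which is at least $2\epsilon\ge3\pi/(20\theta\ell)>1/(3\theta\ell)$. ∎

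For $t\in\mathbb Z$, let $\Gamma_t=(t+\ell\mathbb Z)\cup(t+\ell'\mathbb Z)$. For an interval of integers $I$, let $I^\circ$ be $I$ without its endpoints.

**Lemma 3.2.** *For each $\theta\in[0,\pi]$ there is an integer $W\in[4\ell,24\ell^2]$ with the following property. If $I$ is an interval of integers with $W\le|I|\le2W$, then for all $t\in\mathbb Z$ and $G:I\to\mathbb C$,*

$$
\sum_{j\in I}|G_j|^2\le C\ell\sum_{j\in I\cap\Gamma_t}|G_j|^2+C\frac{\ell^4}{|I|}\Big(\sum_{j\in I^\circ}|\mathcal L_\theta G_j|\Big)^2. \tag{10}
$$

*The constant $C$ is absolute.*

*Proof.* Multiplying $G_j$ by $(-1)^j$ exchanges $\theta$ and $\pi-\theta$, so assume $\theta\le\pi/2$. Take $W=4\ell+\lceil12\theta\ell^2\rceil$. Quotients of sines below are understood as limits when $\theta=0$. We first prove (10) for a sequence $U$ with $\mathcal L_\theta U=0$.

Suppose that $\theta\ell\le\pi/2$. Then $|I|\le48\ell$, and $I$ contains two points $a,a+\ell$ of $\Gamma_t$. We have

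$$
U_j=\frac{U_a\sin(\theta(a+\ell-j))+U_{a+\ell}\sin(\theta(j-a))}{\sin\theta\ell}.
$$

Both coefficients are bounded by $24\pi$ on $I$, which proves (10) for $U$.

Suppose that $\theta\ell>\pi/2$, and write $U_j=Ae^{i\theta j}+Be^{-i\theta j}$. By Lemma 3.1, some $\ell_*\in\{\ell,\ell'\}$ satisfies $|\sin\theta\ell_*|\ge1/(3\theta\ell)$. The number $k$ of points of $t+\ell_*\mathbb Z$ in $I$ satisfies

$$
k\ge\frac{|I|}{2\ell}-1\ge\max\Big\{6\theta\ell,\frac{|I|}{4\ell}\Big\}.
$$

Summing the geometric series in the cross term over these $k$ points gives

$$
\sum_{I\cap\Gamma_t}|U_j|^2\ge\Big(k-\frac1{|\sin\theta\ell_*|}\Big)(|A|^2+|B|^2)\ge\frac{|I|}{8\ell}(|A|^2+|B|^2)\ge\frac1{16\ell}\sum_I|U_j|^2 .
$$

For general $G$, let $U$ be the homogeneous solution that agrees with $G$ at the first two points of $I$. Then

$$
G_j-U_j=\sum_{k\in I^\circ,\ k<j}\frac{\sin(\theta(j-k))}{\sin\theta}\,\mathcal L_\theta G_k .
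$$

The kernel is at most $\min\{|I|,1/\sin\theta\}$ in absolute value. This is at most $C\ell^2/|I|$, because $|I|\le48\ell$ in the first case and $|I|\le C\theta\ell^2$ in the second. Since $\ell\,\#(I\cap\Gamma_t)\le C|I|$, the estimate for $U$ gives

$$
\sum_I|G_j|^2\le C\ell\sum_{I\cap\Gamma_t}|G_j|^2+C|I|\max_I|G_j-U_j|^2,
$$

and (10) follows. ∎

### 3.2. Exponential Stability by Resolvent Estimates

Fix $0<\sigma<\sigma'<\sigma_*$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $L,\Lambda,K,\sigma,\sigma'$, unless stated otherwise. In particular, they do not depend on $\nu$, $q$ or $h$.

Consider the resolvent equation

$$
(\lambda-\mathcal A_h)X=F,\qquad X=(\mathbf y,\mathbf w),\quad F=(\mathbf f,\mathbf g),\quad|\operatorname{Re}\lambda|\le\sigma. \tag{11}
$$

We treat one component at a time. Denote its speed by $c$, its unknowns by $Y=(y,w)$, its data by $(f,g)$, and the corresponding entry of $K\mathbf w_n$ by $\mathsf k$. With $a=\lambda w-g$, equation (11) reads

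$$
\lambda y-w=f,\qquad (a,\phi)+c^2(y_x,\phi_x)+\sum_jd_j\Delta w_j\overline{\Delta\phi_j}+\mathsf k\,\overline{\phi_n}=0\quad(\phi\in V_h). \tag{12}
$$

Put $\|Y\|^2=c^2\|y_x\|^2+\|w\|^2$ and

$$
\varphi_j=\frac{|\Delta f_j|}h+|g_j|+|g_{j-1}|,\qquad\text{so that}\qquad h\sum_j\varphi_j^2\le C\|F\|^2 .
$$

**Lemma 3.3 (High Frequencies).** *For each $\xi_0\in(0,c_1]$ there is $\nu_1$ with the following property. If $\nu\ge\nu_1$, $q\ge1$ and $h$ is small enough, then (11) implies $\|X\|\le\|F\|$ whenever $h|\operatorname{Im}\lambda|\ge\xi_0$.*

*Proof.* In this proof constants may also depend on $\xi_0$. By complex conjugation, assume $\omega=\operatorname{Im}\lambda>0$. Put $\mathcal Q=\|X\|^2+\|F\|^2$. The energy identity gives

$$
b(\mathbf w,\mathbf w)=\operatorname{Re}\langle F,X\rangle-\operatorname{Re}\lambda\,\|X\|^2\le C\mathcal Q. \tag{13}
$$

It suffices to show that each component satisfies

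$$
\|Y\|^2\le C\mathcal Q/\nu, \tag{14}
$$

since then $\|X\|^2\le\mathcal Q/2$ for large $\nu$. Write $\Omega=\Omega(c)$.

*Case 1: $\omega\ge\Omega+\nu$.* Taking $\phi=w$ in (12) and using the first equation, we get

$$
\lambda\|Y\|^2+2ic^2\operatorname{Im}(y_x,w_x)+\sum_jd_j|\Delta w_j|^2+\mathsf k\,\overline{w_n}=c^2(f_x,y_x)+(g,w).
$$

By (3), $\|w_x\|\le\sqrt{12}\,\|w\|/h$, so $2c^2|(y_x,w_x)|\le\Omega\|Y\|^2$. Since $K>0$, (13) gives $|\mathsf k\,\overline{w_n}|\le C\mathcal Q$. The imaginary part of the identity yields $(\omega-\Omega)\|Y\|^2\le C\mathcal Q$, which implies (14).

*Case 2: $\omega<\Omega+\nu$.* Put $\tilde\omega=\min\{\omega,\Omega\}$ and $\xi=h\tilde\omega\in[\xi_0,\sqrt{12}\,c]$. The equations (12) remain true with $i\tilde\omega$ in place of $\lambda$ and with the data

$$
(\tilde f,\tilde g)=(f,g)+(i\tilde\omega-\lambda)Y .
$$

The corresponding quantities $\tilde\varphi_j$ satisfy $h\sum_j\tilde\varphi_j^2\le C\nu^2\mathcal Q$.

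Let $G_j=\Delta w_j$. For $1\le j\le n-1$, the nodal equation is

$$
h\big(1+\tfrac16\delta^2\big)a_j=\frac{c^2}h(\Delta y_{j+1}-\Delta y_j)+d_{j+1}G_{j+1}-d_jG_j, \tag{15}
$$

where

$$
ha_j=i\xi w_j-h\tilde g_j,\qquad \frac{i\xi}h\Delta y_j=G_j+\Delta\tilde f_j. \tag{16}
$$

Subtract consecutive equations in (15) and multiply by $i\xi$. At the indices $2\le j\le n-1$ we obtain

$$
\Big(c^2+\frac{\xi^2}6\Big)\delta^2G+\xi^2G=-c^2\delta^2\Delta\tilde f-i\xi h\big(1+\tfrac16\delta^2\big)\Delta\tilde g-i\xi\,\delta^2(dG).
$$

Since $\xi^2\le12c^2$, there is $\theta\in[0,\pi]$ with $2-2\cos\theta=\xi^2/(c^2+\xi^2/6)$. The left side is then $(c^2+\xi^2/6)\mathcal L_\theta G$. For an interval $I\subset\{1,\dots,n\}$ with $|I|\ge\ell$, the Cauchy–Schwarz inequality and (9) give

$$
\Big(\sum_{I^\circ}|\mathcal L_\theta G_j|\Big)^2\le C\Big(\sum_I\big(h\tilde\varphi_j+d_j|G_j|\big)\Big)^2\le Ch|I|\Big(h\sum_I\tilde\varphi_j^2+\nu\sum_Id_j|G_j|^2\Big).
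$$

Take $\nu$ so large that $L\nu^3\ge24$. Then $n\ge24\ell^2\ge W$, so $\{1,\dots,n\}$ can be partitioned into intervals with lengths in $[W,2W]$. Apply (10) on each interval, add the results, and average over $t=0,\dots,q-1$. Within $\{1,\dots,n\}$, these sets $\Gamma_t$ lie in $S$ and cover each point at most twice. Therefore

$$
h\sum_j|G_j|^2\le\frac C\nu\sum_jd_j|G_j|^2+C\ell^4h^2\Big(h\sum_j\tilde\varphi_j^2+\nu\sum_jd_j|G_j|^2\Big)\le\frac{C\mathcal Q}\nu .
$$

The last step uses (13) and $\ell^4h^2\le\nu^{-6}$.

It remains to recover $Y$ from $G$. Since $\xi\ge\xi_0$, (16) gives $|\Delta y_j|/h\le C(|G_j|+h\tilde\varphi_j)$. Then (15) gives

$$
|w_j|\le C\sum_{k=j}^{j+1}\big(|G_k|+h\tilde\varphi_k\big),\qquad1\le j\le n-1,
$$

and $w_n=w_{n-1}+G_n$. Hence $\|Y\|^2\le C(\nu^{-1}+h^2\nu^2)\mathcal Q$. As $h\le\nu^{-3}$, this proves (14). ∎

At low frequencies we use a discrete version of the weighted characteristic variables from Proposition 1.1.

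**Lemma 3.4 (Low Frequencies).** *There are $\xi_0\in(0,c_1]$ and $\nu_0$ with the following property. For each $\nu\ge\nu_0$ there is $q$ such that, for all small enough $h$, (11) implies $\|X\|\le C\|F\|$ whenever $h|\operatorname{Im}\lambda|\le\xi_0$.*

*Proof.* Let $\xi_0\le c_1$, to be chosen below. The constants in this proof do not depend on it. Put

$$
z=h\lambda,\qquad\xi=\operatorname{Im}z,\qquad Z=\sqrt{c^2-\xi^2/12},\qquad\eta=\xi_0^2+\nu^{-1}+\sqrt h .
$$

*Step 1: nodal stresses.* Define

$$
\tau_j=\frac{c^2}h\Delta y_j+\frac h{12}\Delta a_j+d_j\Delta w_j .
$$

By (3), the second equation in (12) says that $\tau_j+\frac h2\hat a_j=\tau_{j+1}-\frac h2\hat a_{j+1}$ for $j<n$, and that $\tau_n+\frac h2\hat a_n=-\mathsf k$. Hence there are $s_0,\dots,s_n$ with

$$
\hat s_j=\tau_j,\qquad\Delta s_j=h\hat a_j,\qquad s_n=-\mathsf k .
$$

Eliminating $y$ and $a$, we find

$$
\Delta s_j=z\hat w_j+O(h\varphi_j),\qquad\Big(c^2+\frac{z^2}{12}+zd_j\Big)\Delta w_j=z\hat s_j+O(h\varphi_j). \tag{17}
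$$

Since $z^2=-\xi^2+O(h|z|)$ and $d_j^2\le h/\nu$,

$$
\frac z{c^2+z^2/12+zd_j}-\frac z{Z^2}-\frac{\xi^2d_j}{Z^4}=O\big(h|z|^2+hd_j+d_j^2\big)=O(\eta h).
$$

Set $u_j^\pm=Z^{-1/2}(s_j\pm Zw_j)$ and $U_j=(|\hat u_j^+|^2+|\hat u_j^-|^2)^{1/2}$. Then (17) becomes

$$
\Delta u_j^\pm=\pm\frac zZ\hat u_j^\pm\pm\frac{\xi^2d_j}{2Z^3}(\hat u_j^++\hat u_j^-)+O\big(h(\eta U_j+\varphi_j)\big). \tag{18}
$$

*Step 2: quadratic identities.* Put $\varepsilon_j=h(\eta U_j^2+\varphi_jU_j)$ and $\psi_j=\operatorname{Im}(u_j^+\overline{u_j^-})$. We use the exact product rule $\Delta(uv)_j=\hat u_j\Delta v_j+\hat v_j\Delta u_j$. Together with (18) and $1/Z=1/c+O(\eta)$, it gives

$$
\pm\Delta(|u^\pm|^2)_j=\frac{2h\operatorname{Re}\lambda}c|\hat u_j^\pm|^2+\frac{\xi^2d_j}{Z^3}\Big(|\hat u_j^\pm|^2+\operatorname{Re}\big(\hat u_j^+\overline{\hat u_j^-}\big)\Big)+O(\varepsilon_j) \tag{19}
$$

and

$$
\Delta\psi_j=\frac{2\xi}Z\operatorname{Re}\big(\hat u_j^+\overline{\hat u_j^-}\big)+O(d_jU_j^2+\varepsilon_j). \tag{20}
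$$

Multiply (20) by $\xi d_j/(2Z^2)$ to replace the cross term in (19). Since $d_j^2\le\eta h$, the error is $O(\varepsilon_j)$. Dropping a nonnegative term, we obtain

$$
\pm\Delta(|u^\pm|^2)_j\ge-\frac{2\sigma h}c|\hat u_j^\pm|^2+\frac{\xi d_j}{2Z^2}\Delta\psi_j-C\varepsilon_j. \tag{21}
$$

*Step 3: a pointwise bound.* Let $\mathcal E_j=|u_j^+|^2+|u_j^-|^2$. Since $2U_j^2\le\mathcal E_j+\mathcal E_{j-1}$, (19) gives

$$
|\Delta\mathcal E_j|\le C(h+d_j)(\mathcal E_j+\mathcal E_{j-1})+Ch\varphi_j^2 .
$$

The coefficients $h+d_j$ tend to zero uniformly, and their sum is at most $5\nu L$. The discrete Grönwall inequality, applied in both directions, yields

$$
\max_j\mathcal E_j\le e^{C\nu}\Big(\min_j\mathcal E_j+h\sum_j\varphi_j^2\Big).
$$

By (18) and $u_j^\pm=\hat u_j^\pm+\frac12\Delta u_j^\pm$, we have $\mathcal E_j\le C(U_j^2+\varphi_j^2)$ for $j\ge1$. Bounding the minimum by the average gives

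$$
\max_j|\psi_j|\le\max_j\mathcal E_j\le e^{C\nu}\,h\sum_j(U_j^2+\varphi_j^2). \tag{22}
$$

*Step 4: the weighted flux.* Define

$$
P_j^\pm=e^{\pm2\sigma'x_j/c},\qquad\Phi_j=P_j^+|u_j^+|^2-P_j^-|u_j^-|^2 .
$$

Then $\Phi_0=0$, because $w_0=0$. The weights satisfy $\pm\Delta P_j^\pm=2\tanh(\sigma'h/c)\hat P_j^\pm$. The mean of $|u^\pm|^2$ over the two endpoints of cell $j$ is at least $|\hat u_j^\pm|^2$. Since $\sigma'>\sigma$, the product rule and (21) give, for small $h$,

$$
\Delta\Phi_j\ge c_0hU_j^2+\frac\xi{2Z^2}\,d_j(\hat P_j^++\hat P_j^-)\Delta\psi_j-C\varepsilon_j ,
$$

where $c_0>0$ depends only on $L,\Lambda,\sigma,\sigma'$.

By (9), the sequence $d_j(\hat P_j^++\hat P_j^-)$, extended by zero, has total variation at most $C\nu(q^{-1}+h)$. Sum over $j$, apply summation by parts and (22) to the middle term, and apply Young's inequality to $\varphi_jU_j$. With $\kappa=\nu e^{C\nu}(q^{-1}+h)$, the result is

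$$
\Phi_n\ge\Big(\frac{3c_0}4-C\eta-C\kappa\Big)h\sum_jU_j^2-C(1+\kappa)\|F\|^2. \tag{23}
$$

*Step 5: the boundary condition and the parameters.* Let $\mathbf Z=(\Lambda^2-\frac{\xi^2}{12}I)^{1/2}$. The condition $\mathbf s_n=-K\mathbf w_n$ means that $\mathbf u_n^+=R(\mathbf Z)\mathbf u_n^-$. The sum of $\Phi_n$ over the two components is therefore

$$
|e^{\sigma'T}R(\mathbf Z)\mathbf u_n^-|^2-|e^{-\sigma'T}\mathbf u_n^-|^2 . \tag{24}
$$

We have $\|e^{\sigma'T}Re^{\sigma'T}\|<1$, and $R(\mathbf Z)\to R$ as $\xi\to0$. Hence (24) is nonpositive if $\xi_0$ is small.

Decrease $\xi_0$ further and choose $\nu_0$ so that $C\eta\le c_0/4$ for $\nu\ge\nu_0$ and small $h$. Given such a $\nu$, choose $q$ so that $C\kappa\le c_0/4$ for small $h$. Adding (23) over both components now gives $h\sum_jU_j^2\le C\|F\|^2$ for each of them.

Finally, (17) and the definition of $\tau_j$ show that

$$
|\hat w_j|+|\Delta w_j|+|\Delta y_j|/h\le C(U_j+\varphi_j).
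$$

By (3), $\|X\|\le C\|F\|$. ∎

**Theorem 3.5 (Exponential Stability with the Minimal Order of Rank).** *Let $k_1,k_2>0$ and $0<\sigma<\sigma_*$. There are $\nu,q,M$ and $h_0>0$, depending only on $L,\Lambda,K,\sigma$, such that for all $h<h_0$ the model (4) with the dashpots (7) satisfies*

$$
E_h(t)\le M^2e^{-2\sigma t}E_h(0),\qquad t\ge0,
$$

*for all initial data. It has at most $8q\sqrt{\nu^3Ln}$ dashpots.*

*Consequently, the least number of dashpots that places all eigenvalues in $\operatorname{Re}\lambda\le-\sigma$ is of exact order $\sqrt n$ as $n\to\infty$. The same holds for the least rank of an arbitrary nonnegative damping operator that does so.*

*Proof.* Take $\xi_0$ and $\nu_0$ from Lemma 3.4, and then $\nu_1$ from Lemma 3.3. Fix $\nu\ge\max\{1,\nu_0,\nu_1\}$, take $q$ from Lemma 3.4, and finally choose $h_0$ small.

The two lemmas bound $(\lambda-\mathcal A_h)^{-1}$ on the strip $|\operatorname{Re}\lambda|\le\sigma$, uniformly for $h<h_0$. For $\operatorname{Re}\lambda\ge\sigma$, dissipativity gives the bound $1/\sigma$.

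By the Gearhart–Prüss theorem [21], a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is uniformly bounded in the open right half-plane. Apply it to the Hilbert direct sum of the semigroups $e^{t(\mathcal A_h+\sigma)}$ over $h=L/n<h_0$. This gives $\|e^{t\mathcal A_h}\|\le Me^{-\sigma t}$ with $M$ independent of $h$.

The number of dashpots is bounded in (8). The matching lower bounds follow from Theorem 2.5(ii) with $r=0$. ∎

### 3.3. Convergence of Solutions and Energies as $h\to0$

Each dashpot in (7) has strength of order $\sqrt h$, compared with order $h$ for the viscosity of [24]. Their total strength is nevertheless bounded, and this is enough to retain the accuracy of linear elements. From now on, constants may depend on $\nu,q,M$ and the solution.

Let $\mathbf y$ solve (1), and let $I_h$ denote nodal interpolation. Define the corrector $\boldsymbol\zeta(t)\in V_h^2$ by

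$$
\Lambda^2\Delta\boldsymbol\zeta_j=-hd_j\,\Delta(I_h\dot{\mathbf y})_j. \tag{25}
$$

Its initial value depends only on the initial velocity.

**Theorem 3.6 (Convergence).** *Take the model of Theorem 3.5. Suppose that $\partial_t^k\mathbf y$ is bounded and continuous from $[0,\infty)$ to $C^2([0,L];\mathbb C^2)$ for $0\le k\le3$. Let*

$$
\mathbf y_h(0)=I_h\mathbf y(0)+\boldsymbol\zeta(0),\qquad\dot{\mathbf y}_h(0)=I_h\dot{\mathbf y}(0).
$$

*Then, for $h<h_0$,*

$$
\sup_{t\ge0}\Big(\|\mathbf y_h-\mathbf y\|_{L^\infty}+\|\dot{\mathbf y}_h-\dot{\mathbf y}\|+h\|(\mathbf y_h-\mathbf y)_x\|+|E_h-E|\Big)\le Ch^2 .
$$

*Proof.* By (25), $|\Delta\partial_t^k\boldsymbol\zeta_j|\le Ch^2d_j$ for $k\le2$. Hence (9) gives, uniformly in time,

$$
\|\partial_t^k\boldsymbol\zeta\|_{L^\infty}\le Ch^2\quad(k\le2),\qquad\|\boldsymbol\zeta_x\|\le Ch^{7/4},\qquad b(\dot{\boldsymbol\zeta},\dot{\boldsymbol\zeta})\le Ch^4 . \tag{26}
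$$

Put $\mathbf e=\mathbf y_h-I_h\mathbf y-\boldsymbol\zeta$. For $\boldsymbol\phi\in V_h^2$ we have $(\Lambda^2(\mathbf y-I_h\mathbf y)_x,\boldsymbol\phi_x)=0$. By (25), the stiffness term of $\boldsymbol\zeta$ cancels the dashpot term of $I_h\dot{\mathbf y}$. Therefore

$$
(\ddot{\mathbf e},\boldsymbol\phi)+(\Lambda^2\mathbf e_x,\boldsymbol\phi_x)+b(\dot{\mathbf e},\boldsymbol\phi)=(\ddot{\mathbf y}-I_h\ddot{\mathbf y}-\ddot{\boldsymbol\zeta},\boldsymbol\phi)-b(\dot{\boldsymbol\zeta},\boldsymbol\phi).
$$

Every solution of this forced equation satisfies

$$
\frac12\frac d{dt}\|(\mathbf e,\dot{\mathbf e})\|^2\le Ch^2\|\dot{\mathbf e}\|+\frac14b(\dot{\boldsymbol\zeta},\dot{\boldsymbol\zeta}).
$$

Thus the forcing on any time interval of length at most one produces, from zero data, a state of norm at most $Ch^2$. Split Duhamel's formula into such intervals and sum the contributions using Theorem 3.5. Since $\mathbf e(0)=0$ and $\dot{\mathbf e}(0)=-\dot{\boldsymbol\zeta}(0)$, we obtain

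$$
\sup_{t\ge0}\|(\mathbf e,\dot{\mathbf e})\|\le Ch^2 .
$$

Together with (26) and the interpolation estimates, this bounds the first three terms in the statement.

The kinetic energies then differ by $O(h^2)$. For the potential energies, write

$$
\|\Lambda\mathbf y_{h,x}\|^2-\|\Lambda\mathbf y_x\|^2=\|\Lambda(\mathbf y_h-\mathbf y)_x\|^2+2\operatorname{Re}\big(\Lambda^2\mathbf y_x,(\mathbf y_h-\mathbf y)_x\big).
$$

The first term is $O(h^2)$. After an integration by parts, the second is bounded by $C\|\mathbf y_h-\mathbf y\|_{L^\infty}=O(h^2)$. ∎

## 4. Comparison of the Corrections

The table lists the sizes needed for a fixed rate $\sigma\in(0,\sigma_*)$ with a mesh-independent constant $M$.

| Correction | Required size | Result |
|---|---|---|
| Fourier filter or any other projection, with boundary feedback only | at least order $n$ removed states | Theorem 2.5 |
| Changed mass or stiffness matrix (including ORFD), with boundary feedback only | rank at least of order $n$ | Theorem 2.5(i) |
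| Equally spaced single-cell dashpots | at least order $n$ cells | Proposition 2.7 |
| Any $(r,m)$-correction | $r+m$ at least of order $\sqrt n$ | Theorem 2.5(i) |
| Dashpots on two Fibonacci lattices | order $\sqrt n$ cells suffice | Theorem 3.5 |

These results are consistent with the experiments in [1]. For the material used there, with $k_1=k_2=10^6$, equation (2) is governed by the slow wave, and an approximate evaluation gives

$$
\sigma_*\approx\frac{c_1}L\operatorname{artanh}\frac{k_1}{\rho c_1}\approx177 .
$$

This is the plateau reached by the filtered eigenvalues in [1]. It corresponds to an energy exponent of about $354$, while the best Lyapunov exponent quoted there is about $102$.

With the fixed filter $j^*=5$, the largest real parts reported in [1] are about $-177$, $-125$ and $-31$ for $N=40$, $80$ and $160$. Corollary 2.6 shows that, for fixed $j^*$, they must tend to zero under every choice of gains and discarded eigenpairs.

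Theorem 3.5 is asymptotic. Its constants have not been optimized, and they depend on $c_2/c_1$, which is very large for realistic materials. We make no claim about performance on the meshes used in [1].

## 5. Conclusions & Future Work

For linear elements on a uniform mesh, a uniformly stabilizing correction that adds no feedback channels must involve order $n$ degrees of freedom. In this sense the filter and the ORFD scheme of [1] cannot be improved in order. Once numerical damping is allowed, the optimal order is $\sqrt n$. An explicit local scheme attains it at every rate below $\sigma_*$.

Three questions remain open. The inequality $m(m+r)\gtrsim n$ is attained in order at $m=2$, $r\asymp n$ by ORFD [1], and at $r=0$, $m\asymp\sqrt n$ by Theorem 3.5. We do not know whether convergent schemes attain it between these endpoints. We have also not determined the best constant in front of $\sqrt n$, or its behavior as $\sigma\uparrow\sigma_*$. Finally, when $c_1/c_2$ is rational the PDE may decay faster than $\sigma_*$, and Theorem 3.5 does not cover those larger rates.
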